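# The Replicate Complexity of Distribution-Free Wasserstein Ambiguity Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ambiguity set around a learned conditional distribution can be calibrated on $N$ features with $S$ replicate outcomes each. Features are often plentiful and replicates scarce, so one would like a large $N$ to make up for a small $S$. We show that, in the worst case, it cannot. For outcomes in $[0,1]^d$ with $d\ge3$, and for any $\delta>0$, every distribution-free radius for $W_p^p$ exceeds the oracle radius by order $S^{-p/d-\delta}$ for some predictor and data law. The constant does not depend on $N$. For $p\in\{1,2\}$ and $d>2p$, conformal calibration with weakly regularized Sinkhorn scores has excess $O(S^{-p/d})$. In that range, $\varepsilon^{-d/p+o(1)}$ replicates per feature are therefore necessary and sufficient for excess $\varepsilon$, even with unlimited calibration data. The proof constructs two populations of distributions whose $S$ replicates have exactly the same law but whose transport costs to the predictor are separated. Its main ingredient is a nearly linear lower bound on the degree of polynomials that approximate minimum cuts.

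## 1 Introduction

Distributionally robust decision-focused learning (Anonymous, 2026) protects a decision against error in a learned conditional distribution by optimizing over a Wasserstein ball around it. The radius is a corrected conformal quantile of empirical Sinkhorn divergences, each computed from the $S$ outcomes observed at one feature. This gives finite-sample coverage. It also passes the bias of empirical optimal transport, of order $S^{-p/d}$, into the radius and hence into the robust objective. More calibration features do not reduce this bias.

One might expect a better method to exist. With unlimited features, the calibrator learns the joint law of $S$ replicates, and thus the mean of every polynomial of degree $S$ in the unknown conditional distribution. Good polynomials can be far more accurate than the plug-in estimate. For example, estimating the total variation distance to the uniform law on $k$ points by plug-in has worst-case bias of order $\min\{1,\sqrt{k/S}\}$, while a polynomial of degree $S$ achieves $O(\sqrt k/S)$ (Jiao et al., 2018). The standard lower bounds for Wasserstein estimation are reductions from total variation. This suggests that pooling features could square the effective number of replicates and give excess $S^{-2p/d}$.

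We prove that no improvement of the exponent is possible. Our contributions are as follows.

(i) **Exact non-identifiability.** For $d\ge3$ and $p\ge1$, two random distributions can produce identically distributed $S$-samples while their $W_p^p$ costs to a fixed distribution differ by $S^{-p/d-o(1)}$ with high probability (Section 3.1).

(ii) **The optimal exponent.** This gap bounds the worst-case excess of every valid radius from below, for every $N$. For $p\in\{1,2\}$ and $d>2p$, the Sinkhorn radius attains the exponent (Section 3.2).

(iii) **Consequences.** The same construction limits robust decision certificates, bias correction, and quantum estimation of transport costs (Section 3.3).

(iv) **A degree bound for cuts.** For every $\beta>0$, there are networks with $m$ variable unit capacities whose minimum cut needs polynomial degree $m^{1-\beta}$, even at additive error $m/\mathrm{polylog}\,m$ (Section 4).

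### 1.1 Related Work

**Calibration for conditional distributions.** With one outcome per feature and nonatomic features, distribution-free intervals for a conditional probability cannot shrink (Barber, 2020). Repeated outcomes permit stronger guarantees (Lee et al., 2023; Johnson et al., 2024). Conformal ambiguity sets are constructed by Patel et al. (2024), Guo (2026), Zhang & Zhu (2026), and Anonymous (2026), whose sampling model we use. Our passage from random distributions to a fixed data law follows the randomization idea of Barber (2020).

**Estimating transport costs.** For $p\in\{1,2\}$ and $d>2p$, the plug-in error is $O(S^{-p/d})$ (Fournier & Guillin, 2015; Chizat et al., 2020). The closest lower bounds are of order $(S\log S)^{-p/d}$ and concern a single batch of observations (Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024; see also Kato & Wang, 2026). They make two sampling laws close in total variation. Closeness is lost under unlimited independent repetition, so a bound uniform in $N$ calls for equal laws.

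**Matchings and polynomial degree.** Our hierarchy of decoy vertices adapts the delusive vertices of Behnezhad et al. (2023), which led to classical query lower bounds for matching and earth mover's distance (Behnezhad et al., 2024; Azarmehr et al., 2025). We need hardness against all low-degree polynomials, which classical query bounds do not imply. Extrapolating in a number of components is due to Ambainis et al. (2011), building on Aaronson & Shi (2004). Iterating toward nearly linear degree follows the strategy of Bun & Thaler (2017), with a different amplification step. The duality between degree and indistinguishability is discussed by Bogdanov et al. (2016).

## 2 Problem Statement

Features lie in $[0,1]$ and outcomes in $[0,1]^d$, with the Euclidean ground metric. A *data law* consists of a feature distribution $P_x$ and a conditional distribution $P_\star(\cdot\mid x)$. The calibration data contain $N$ independent features, each with $S$ conditionally independent outcomes. The test feature $x^{\rm test}\sim P_x$ is independent of them. For a fixed predictor $P_\theta$ supported on the same cube, write
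$$e(x):=W_p^p\big(P_\star(\cdot\mid x),P_\theta(\cdot\mid x)\big).$$

A *radius rule* $\hat\rho$ may depend on the predictor, the calibration data, the test feature, and independent randomness. It is *valid* at level $1-\tau$ if
$$\mathbb P\big(e(x^{\rm test})\le\hat\rho\big)\ge1-\tau$$
for every data law and predictor. We compare it with the oracle radius
$$\rho_\star(\alpha):=\inf\{\rho: P_x(e(x)\le\rho)\ge1-\alpha\}.$$
Taking $\alpha<\tau$ favors the rule, because the oracle must then cover more often.

## 3 The Limits of Calibration

### 3.1 Identical replicate laws

**Theorem 3.1 (Exact non-identifiability).** *Let $d\ge3$, $p\ge1$, and $\alpha,\delta\in(0,1)$. There is $c=c(d,p,\alpha,\delta)>0$ with the following property. For every $S\ge1$, there are a distribution $Q$ on $[0,1]^d$, random distributions $P^-,P^+$ on $[0,1]^d$, and a number $\rho_0$ such that*
$$\mathbb E\big[(P^-)^{\otimes S}\big]=\mathbb E\big[(P^+)^{\otimes S}\big]\tag{1}$$
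*and, with $\Gamma:=cS^{-p/d-\delta}$,*
$$\mathbb P\big(W_p^p(P^-,Q)\le\rho_0\big)\ge1-\alpha,\qquad \mathbb P\big(W_p^p(P^+,Q)\ge\rho_0+\Gamma\big)\ge1-\alpha.$$
*The two expected costs also differ by at least $\Gamma$. All these distributions are supported on one finite set, and $P^\pm$ take finitely many values.*

Section 4 outlines the proof, which occupies Appendices A–C.

### 3.2 The optimal excess radius

**Theorem 3.2 (Lower bound for every calibration size).** *Let $d\ge3$, $p\ge1$, and $\alpha,\delta,\tau\in(0,1)$. There is $c=c(d,p,\alpha,\delta)>0$ such that, for each $S\ge1$, some constant predictor has the following property. For every $N\ge1$ and every valid rule, there is a data law with uniform features under which*
$$\mathbb P\big(\hat\rho\ge\rho_\star(\alpha)+cS^{-p/d-\delta}\big)\ge1-\tau-\alpha.$$

For the upper bound, let $\rho_\theta$ be the valid radius of Anonymous (2026, Theorems 3.1 and 3.2). We use $S$ predictor samples, sampling failure level $\eta=(\tau-\alpha)/2$, and regularization $\epsilon\le S^{-p/d}/\log(eS)$.

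**Proposition 3.1 (Upper bound).** *Let $p\in\{1,2\}$, $d>2p$, and $0<\alpha<\tau<1$. There is $C=C(d,\alpha,\tau)$ such that, for every data law and predictor,*
$$\mathbb P\big(\rho_\theta\le\rho_\star(\alpha)+CS^{-p/d}\big)\ge1-Ce^{-N/C}.$$

Both results are proved in Appendix D. Let $S_\star(\varepsilon)$ be the least $S$ for which *some* $N$ and some valid rule achieve $\mathbb P(\hat\rho\le\rho_\star(\alpha)+\varepsilon)\ge1/2$ for all data laws and predictors. The two bounds immediately give its exponent.

**Corollary 3.1 (Replicate complexity).** *If $p\in\{1,2\}$, $d>2p$, $0<\alpha<\tau$, and $\alpha+\tau<1/2$, then*
$$S_\star(\varepsilon)=\varepsilon^{-d/p+o(1)}\qquad(\varepsilon\to0).$$

**Remark 3.1 (Scope).** These are worst-case statements about additive excess. The hard predictor depends on $S$, and its oracle radius need not be comparable to the gap. The results do not exclude smaller radii for nearly exact predictors.

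### 3.3 Consequences

For $p=1$ and a loss $f$ that is a maximum of affine functions of the outcome, the robust value is
$$\mathcal V(x,\rho)=\inf_z\big\{\mathbb E_{c\sim P_\theta(\cdot\mid x)}f(x,z,c)+\rho\,\mathrm{Lip}\,f(x,z,\cdot)\big\},$$
where $z$ ranges over feasible decisions (Anonymous, 2026, Proposition I.1).

**Corollary 3.2.** *Let $d\ge3$, $p\ge1$, and $\delta\in(0,1)$. The following hold with constants $c>0$ independent of $N$, $S$, and $\varepsilon$.*

*(a) Suppose $p=1$ and $\mathrm{Lip}\,f(x,z,\cdot)\ge L_0>0$ for all feasible $z$. In Theorem 3.2, with probability at least $1-\tau-\alpha$,*
$$\mathcal V(x^{\rm test},\hat\rho)\ge\mathcal V(x^{\rm test},\rho_\star(\alpha))+cL_0S^{-1/d-\delta}.$$

*(b) For each $S$ there is a known $Q$ such that every estimator of $W_p^p(P,Q)$ from $S$ samples of $P$ has absolute bias at least $cS^{-p/d-\delta}$ at some $P$, however large its variance.*

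*(c) Suppose a quantum algorithm estimates $W_p^p(P,Q)$ within $\varepsilon$, with probability at least $2/3$, for all finitely supported $P,Q$ on $[0,1]^d$. It is given $Q$, an arbitrary unitary preparing a state $\sum_y\sqrt{P(y)}\,|y\rangle|\psi_y\rangle$, and the inverse unitary. For small $\varepsilon$, it makes at least $c\,\varepsilon^{-d/p+\delta}$ calls in the worst case.*

The proof is in Appendix D. Part (a) applies to long-only mean–CVaR portfolios with $L_0=d^{-1/2}$.

## 4 Hiding a Transport Cost

A *network* on bits $y$ is a finite directed multigraph with a source $s$ and a sink $t$. Each capacity $w_e(y)$ is a nonnegative constant or a *literal*, meaning $y_i$ or $1-y_i$. The *size* of the network is its number of literal arcs. The *energy* of a potential $\varphi$ on the nodes is
$$\sum_{e=(u,v)}w_e(y)\,(\varphi(u)-\varphi(v))_+.$$
The *value* $F(y)$ is the minimum energy over $[0,1]$-valued potentials with $\varphi(s)=1$ and $\varphi(t)=0$. This is the minimum cut. Changing one literal capacity changes it by at most one.

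Call two random bit strings *$D$-indistinguishable* if they have the same law on every set of fewer than $D$ coordinates.

**Theorem 4.1 (Hidden cut values).** *For every $\beta\in(0,1)$ there is $A\ge1$ such that the following holds for infinitely many $m$. There are a network of size $m$, with literal capacities $y_1,\dots,y_m$, and $m^{1-\beta}$-indistinguishable strings $U^0,U^1$ satisfying*
$$\mathbb EF(U^1)-\mathbb EF(U^0)\ge m/(\log m)^A.$$

Appendix A encodes a message in a sparse random graph. A flow recovers the message, but tree statistics do not depend on it, and this gives a small polynomial degree bound. Appendix B iterates the encoding to prove Theorem 4.1.

A general network cannot be placed in $\mathbb R^d$ without a large loss. Appendix C therefore fixes one network and composes it with itself in nested cubes. The potentially large cost of drawing that network enters the final bound only as a constant factor.

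## 5 Conclusion

For $W_1$ with $d\ge3$ and $W_2^2$ with $d\ge5$, Sinkhorn calibration has the best possible worst-case exponent in the number of replicates. Pooling more features cannot improve it, because the replicate law does not identify the oracle radius more precisely. A better exponent requires further assumptions, a weaker comparison with the oracle, or another ambiguity geometry. We leave open whether the factor $S^{o(1)}$ can be removed uniformly in $N$, and what the exponent is in the remaining dimensions.

## References

S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.

A. Ambainis, A. Childs, and Y.-K. Liu. Quantum property testing for bounded-degree graphs. *RANDOM*, 2011.

Anonymous. Toward distributionally robust decision-focused learning. arXiv:2612.18873, 2026.

A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351, 2025.

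R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. arXiv:2311.09359, 2023.

S. Behnezhad, M. Roghani, and A. Rubinstein. Approximating maximum matching requires almost quadratic time. arXiv:2406.08595, 2024.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

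J. Guo. Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making. arXiv:2608.18123, 2026.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018.

D. Johnson, D. Tarlow, D. Duvenaud, and C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.

K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

Y. Lee, R. F. Barber, and R. Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

Y. Patel, G. Cao, and A. Tewari. Non-parameteric conformal distributionally robust optimization. *ICML Workshop on Structured Probabilistic Inference & Generative Modeling*, 2024.

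L. Zhang and S. Zhu. Conformal-DRO: Distributionally robust optimization with conformalized ambiguity set. arXiv:2609.11073, 2026.

## A An Encoding That Networks Can Read

Auxiliary symbols are local to each appendix, except for $c_0:=1/20$.

Let $V$ consist of $2B$ vertices grouped into $B$ pairs. Given a message $a\in\{0,1\}^B$, draw *signs* $\sigma_v\in\{0,1\}$ uniformly, subject to the two signs in pair $j$ having parity $a_j$.

**Lemma A.1 (Encoding).** *For every $A$ there is $A'$ such that the following holds for all large powers of two $B$. There are a randomized map from the signs to a bit string $Y$, and networks $G_0,G_1$ on $Y$. The length of $Y$ and both sizes are at most $B(\log B)^{A'}$. Each network has a sink and, in place of a source, one port for each $v\in V$. Let $G_b(Y;g)$ be its minimum energy when port $v$ has potential $g_v$. Then:*

*(i) For every message and $b\in\{0,1\}$,*
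$$\mathbb E\sup_{g\in[0,1]^V}\Big|G_b(Y;g)-\sum_{v:\sigma_v=b}g_v\Big|\le B/(\log B)^A.$$

*(ii) If a polynomial $h$ has degree at most $B^{c_0}$ and $|h|\le1$ on the Boolean cube, then $|\mathbb E_ah(Y)-\mathbb E_{a'}h(Y)|\le B^{-c_0}$ for all messages $a,a'$.*

### A.1 Types and their kernel

Put $L=\log_2(2B)$. Choose $\kappa,Z,\Lambda,\ell$, in this order, as sufficiently large fixed integer powers of $L$.

For each *level* $0\le i<L$ and *side* $b\in\{0,1\}$, there are a real class $(i,b)$ and a decoy class $(i,b)^*$. There are also two real *top* classes $(L,0)$ and $(L,1)$. A vertex enters each lower real class with probability $1/\kappa$ and each decoy class with probability $1/Z$, regardless of its sign. Otherwise it enters $(L,\sigma_v)$.

A vertex at level $j$ also receives independent variables $\zeta_{i,b}$ for $i<j$ and $b\in\{0,1\}$. If its class is the real class $(i+1,b)$, then $\zeta_{i,b}=1$. Otherwise $\zeta_{i,b}$ equals $Z$ with probability $1/Z$ and is zero otherwise. In both cases its mean is one.

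The class and these variables form the *type* $\xi_v$. Types are independent given the signs. Let $\pi_0,\pi_1$ be the type laws given the sign, and put
$$\pi=(\pi_0+\pi_1)/2,\qquad\varpi=(\pi_0-\pi_1)/2.$$
The signed measure $\varpi$ is a multiple of the difference between the laws conditional on the two top classes.

Define a symmetric kernel $K$ as follows. If $\xi$ has level greater than $i$, set
$$K(\xi,\xi')=\begin{cases}\kappa\,\zeta_{i,b}(\xi),&\xi'\text{ in class }(i,b),\\ Z\,(Z-\zeta_{i,b}(\xi)),&\xi'\text{ in class }(i,b)^*.\end{cases}$$
Between different classes at the same level, set $K=0$.

For $\xi$ at level $j$, the integral of $K(\xi,\cdot)$ against $\pi$ over each lower level is $2Z$. Over the higher levels it is $\kappa\,\pi(\text{level}>j)$ for a real class and $Z(Z-1)\pi(\text{level}>j)$ for a decoy class. The total depends only on the class and is at most $\Delta:=2LZ+Z^2$. Within each class, let $K$ be the nonnegative constant that makes
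$$\int K(\xi,\xi')\,\pi(d\xi')=\Delta\quad\text{for every }\xi.\tag{2}$$
Then $K\le\Delta Z$. Put $H=2\Lambda\Delta Z$.

**Lemma A.2 (Trees do not see the sign).** *Let $T$ be a rooted tree with at most $2B$ vertices. Give each vertex a function $\psi_v$ of its type that equals one at every positive level. Let $f_T(\xi)$ be the integral of*
$$\prod_v\psi_v(\xi_v)\prod_{uv\in T}K(\xi_u,\xi_v)$$
*against $\pi$ at all nonroot vertices, with root type $\xi$. Then $\int f_T\,d\varpi=0$.*

*Proof.* We use the Strahler order. A leaf has order zero. Any other vertex has the maximum order of its children, plus one if that maximum occurs more than once. A tree of order $i$ has at least $2^{i+1}-1$ vertices, so here $i\le L-1$.

Write $Kf(\xi)=\int K(\xi,\xi')f(\xi')\,\pi(d\xi')$. We show by induction on the tree that, if $T$ has order $i$, the following hold on types of level greater than $i$, with coefficients independent of the class.

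(a) $f_T$ is a polynomial in $(\zeta_{k,b})_{k\le i}$ that is affine in $(\zeta_{i,0},\zeta_{i,1})$.

(b) $Kf_T$ is an affine function of $(\zeta_{k,b})_{k\le i}$.

On these types, $f_T$ is the product of $Kf_{T'}$ over the subtrees at the children of the root. At most one has order $i$, and the rest have smaller order. Hence (b) for the subtrees gives (a).

In all classes above level $i$, the variables with $k<i$ have the same joint law. Those with $k=i$ are independent of them and have mean one. By (a), $f_T$ has the same conditional mean $\bar f$ in all these classes.

Now fix $\xi$ at level $j>i$. The contribution to $Kf_T(\xi)$ from a level $k\le i$ is affine in $\zeta_{k,0}(\xi),\zeta_{k,1}(\xi)$, with fixed coefficients. For $\xi'$ above level $i$, the kernel depends on $\xi'$ only through its class and possibly $\zeta_{j,0}(\xi'),\zeta_{j,1}(\xi')$. Given the class, these variables are independent of $f_T(\xi')$. By (2), these types contribute $\bar f\,(\Delta-2(i+1)Z)$. This proves (b).

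Both top classes lie above level $i$ and have conditional mean $\bar f$, which proves the lemma. ∎

### A.2 The bits and the networks

Given the types, include each arc $(u,v)$ between vertices in different pairs independently, with probability
$$\Lambda K(\xi_u,\xi_v)/(2B-2)\le H/(2B).\tag{3}$$

We store this graph in a butterfly network. Identify $V$ with $\{0,1\}^L$. A *routing node* consists of a layer in $\{0,\dots,L\}$, a position in $V$, and a lane in $\{1,\dots,\ell\}$. A *routing arc* goes from layer $i-1$ to layer $i$, between any two nodes whose positions agree outside coordinate $i$.

Each included arc $(u,v)$ receives a route. At layer $i$, its position has the first $i$ coordinates of $v$ and the remaining coordinates of $u$. All lanes are independent and uniform. At most $2B$ ordered pairs $(u,v)$ use a given position in a given layer.

The string $Y$ has one bit for each routing arc, indicating whether some route uses it. It also has *label bits* $Y_{v,b}$, indicating whether $v$ is in class $(0,b)$.

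The network $G_b$ contains the routing arcs, with their bits as capacities. For each $v$, it also has nodes $v^{\rm in},v^{\rm out}$ and these arcs:

- a unit arc from port $v$ to $v^{\rm in}$;
- an arc of capacity $\kappa$ from $v^{\rm in}$ to $v^{\rm out}$;
- $\kappa$ parallel arcs of capacity $Y_{v,b}$ from $v^{\rm out}$ to the sink;
- unit arcs from $v^{\rm out}$ to all layer-0 nodes at position $v$, and from all layer-$L$ nodes at position $v$ to $v^{\rm in}$.

The length and the sizes are $O(BL\ell^2+B\kappa)$, as required.

### A.3 Proof of Lemma A.1(i)

**Step 1: removing the routing.** The expected number of routes sharing a node with another route is at most $2B(L+1)H^2/\ell$. Delete these routes. The others are node-disjoint paths of unit arcs, each equivalent to one unit arc $u^{\rm out}\to v^{\rm in}$. Unused routing nodes contribute no energy.

We may therefore replace the routing part by a unit arc $u^{\rm out}\to v^{\rm in}$ for every included $(u,v)$. The expected error, uniformly in $g$, is at most $2B(L+1)^2H^2/\ell$. Let $C_j$ be the set of vertices in the real class $(j,b)$.

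**Step 2: an upper bound.** Call a vertex *irregular* if it is a decoy or one of its variables equals $Z$. This has probability at most $4L/Z$. The kernel vanishes between regular vertices on opposite sides.

Give $(v^{\rm in},v^{\rm out})$ the potentials $(1,0)$ if $v$ is irregular, $(0,0)$ if it is regular on side $b$, and $(1,1)$ otherwise. No graph arc or sink arc has positive energy. The energy is thus at most
$$\sum_{v\in C_L}g_v+\#\{\text{non-top vertices}\}+\kappa\,\#\{\text{irregular vertices}\}.$$

**Step 3: a lower bound.** Let $\lambda_j\le\kappa$ be the $\pi$-probability of class $(L,b)$ divided by that of class $(j,b)$. Assign the following flows:

- one on each port arc of $C_L$;
- $\lambda_j$ through each vertex of $C_j$;
- $\lambda_j/\Lambda$ on each included arc from $C_j$ to $C_{j-1}$;
- $\lambda_0$ from each vertex of $C_0$ to the sink.

All capacities are respected. Since $wx_+\ge\lambda x$ for $0\le\lambda\le w$, every potential has energy at least $\sum_{v\in C_L}g_v$ minus the sum of the absolute flow imbalances at the nodes $v^{\rm in},v^{\rm out}$.

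Condition on the type of one vertex. If it is in $C_j$ with $j\ge1$, its number of arcs to $C_{j-1}$ has mean $\Lambda$. If it is in $C_{j-1}$, its number of arcs from $C_j$ has mean $\Lambda\lambda_{j-1}/\lambda_j\le\Lambda\kappa$. Hence every imbalance has mean zero.

Each count is a sum of independent $\{0,1,2\}$-valued contributions from the other pairs, so its variance is at most twice its mean. Each expected absolute imbalance is therefore at most $\sqrt{2\kappa^3/\Lambda}$.

**Conclusion.** The sets $C_L$ and $\{v:\sigma_v=b\}$ differ only in non-top vertices. The expected error divided by $B$ is
$$O\Big(\frac L\kappa+\frac{\kappa L}Z+\sqrt{\frac{\kappa^3}\Lambda}+\frac{L^2H^2}\ell\Big).$$
The successive choices of $\kappa,Z,\Lambda,\ell$ make this at most $(\log B)^{-A}$. ∎

### A.4 Proof of Lemma A.1(ii)

Put $D=\lfloor B^{1/20}\rfloor$, $J=\lceil B^{1/10}\rceil$, and $k_0=\lfloor B^{1/2}\rfloor$.

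For an integer $1\le k\le k_0$, modify the graph as follows. Give each pair an independent uniform color from $\{1,\dots,k\}$. Multiply the probability (3) by $k$ when the endpoints have equal colors, and by zero otherwise. This defines probabilities because $kH\le2B$. The actual encoding is the case $k=1$.

**Step 1: expectations are nearly polynomial in $k$.** Expand $h$ in monomials $\prod_{i\in\mathcal A}(1-Y_i)$ with $|\mathcal A|\le D$. By Möbius inversion, each coefficient is at most $2^D$ in absolute value. Their absolute values therefore sum to at most $B^{2D}$ for large $B$.

Such a monomial equals $\psi\cdot\mathbf 1\{X=0\}$. Here $\psi=\prod_v\psi_v(\xi_v)$ collects the label factors, and $X$ counts the included arcs whose routes meet $\mathcal A$. Let $\omega_e$ be the probability that a route for $e$ meets $\mathcal A$, so that $\sum_e\omega_e\le2BD$.

For a set $E$ of possible arcs, let $\mathrm{cyc}(E)$ be the cycle rank of the undirected multigraph obtained by contracting every pair. All arcs in $E$ have equally colored endpoints with probability $k^{\mathrm{cyc}(E)-|E|}$. Thus
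$$\mathbb E_{a,k}\Big[\psi\binom Xj\Big]=\sum_{|E|=j}k^{\mathrm{cyc}(E)}\Big(\prod_{e\in E}\frac{\Lambda\omega_e}{2B-2}\Big)\,\mathbb E_a\Big[\psi\prod_{(u,v)\in E}K(\xi_u,\xi_v)\Big].\tag{4}$$

To bound the $J$th factorial moment of $X$, choose its arcs in order. At each step at most $16J^2$ arcs can close a cycle, and only these gain a factor $k$. Each step contributes at most $H(D+8J^2k/B)\le H(D+1)$. Consequently,
$$\mathbb E_{a,k}\binom XJ\le\frac{(H(D+1))^J}{J!}\le2^{-J}.$$

The Bonferroni inequalities give
$$\Big|\mathbf 1\{X=0\}-\sum_{j<J}(-1)^j\binom Xj\Big|\le\binom XJ.$$
Summing (4) over $j<J$ and over the monomials, with their signs and coefficients, yields a polynomial $q_a$ of degree less than $J$ such that
$$|q_a(k)-\mathbb E_{a,k}h|\le B^{2D}2^{-J}\le1/B,\qquad k=1,\dots,k_0.$$

**Step 2: $q_a(0)$ does not depend on $a$.** Only sets with $\mathrm{cyc}(E)=0$ contribute at zero. For such a set, $E$ together with the edges joining paired vertices is a forest.

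The types in pair $j$ have joint law $\pi\otimes\pi+(-1)^{a_j}\varpi\otimes\varpi$. Expand the product of these laws, and consider a term in which a nonempty set $I$ of pairs uses $\varpi\otimes\varpi$. The pairs in $I$ form a nonempty forest on the components of $(V,E)$. That forest has a leaf, so some component has exactly one vertex integrated against $\varpi$. Its integral vanishes by Lemma A.2. Only the term $I=\varnothing$ remains, and it does not involve $a$.

**Step 3: extrapolation.** Let $M=\max_{[0,k_0]}|q_a|$. Markov's polynomial inequality gives $|q_a'|\le2J^2M/k_0$ on this interval. Since $|q_a|\le2$ at $1,\dots,k_0$, we have $M\le2+2J^2M/k_0$, and hence $M\le4$. It follows that
$$|q_a(1)-q_a(0)|\le8J^2/k_0=O(B^{-3/10}).$$
Together with Steps 1 and 2, this proves (ii). ∎

## B Proof of Theorem 4.1

Call $\beta\in(0,1)$ *attained* if, for some $A$ and infinitely many $n$, there is a network of size at most $n$ whose value cannot be uniformly approximated within $n/(\log n)^A$ by a polynomial of degree less than $n^{1-\beta}$.

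We may give each literal arc its own positive variable and pad with loops to reach size $n$. Indeed, an approximation of the new network restricts to an approximation of the old one without increasing the degree.

**Step 1: composing a network with the encoding.** Let $F$ have literal capacities $a_1,\dots,a_n$, and let $g\ge n/\mathrm{polylog}\,n$ with $g\le n$. Fix an integer $r$. Suppose there are $O(n/B)$ *blocks* of $B$ slots, with $\log B\asymp\log n$, and each variable owns $r$ slots.

Fill the slots of variable $i$ with uniform bits of parity $a_i$, independently over $i$. Fill unused slots with zero. Encode each block independently by Lemma A.1, and let $Y$ be the concatenation. We construct a network $F'$ of size $n\,\mathrm{polylog}\,n$ and a constant $F_0$ with
$$\mathbb E_a|F'(Y)-F_0-F(a)|\le g/4\quad\text{for every }a.\tag{5}$$

The bit $a_i$ is the parity of $2r$ signs. Replace its arc by $2^{2r-1}$ parallel paths, one for each odd sign pattern. Each path consists of the $2r$ literals specifying that pattern. This preserves the value.

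Next, make every literal arc end at the sink. For $w\in\{0,1\}$ and $x,y\in[0,1]$,
$$w(x-y)_++1=\min_{z\in[0,1]}\{wz+(x-z)_++(y-z)_+\}+(1-w)y+(1-y).$$
The right side is a network energy with one new node, and both its literal arcs end at $t$. These replacements add a constant $F_0$ to the value.

For every vertex $v$ in a used slot, each literal $\mathbf 1\{\sigma_v=b\}$ now occurs on $2^{2r-1}$ sink arcs. Replace these arcs by $2^{2r-1}$ copies of each of $G_0,G_1$ per block. Identify the ports with the tails of the replaced arcs, and identify unused ports with $t$. Lemma A.1(i), with a large enough exponent, gives (5).

Suppose a polynomial $h$ approximates $F'-F_0$ within $g/4$. Then
$$|\mathbb E_ah(Y)-F(a)|\le g/2,\qquad\max|h-h(0)|\le n\,\mathrm{polylog}\,n.\tag{6}$$

**Step 2: a first exponent.** Take $F(a)=\sum_ia_i$, $g=n/4$, $r=1$, and a single block with $B=n$. By (6), the expectations of $h$ at the all-one and all-zero messages differ by at least $3n/4$. If $\deg h\le n^{c_0}$, Lemma A.1(ii) bounds this difference by $n^{1-c_0}\,\mathrm{polylog}\,n$, a contradiction. Hence $1-c_0/2$ is attained.

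**Step 3: distributing the slots.** Suppose $\beta$ is attained by $F$ with error $g$. We will show that $b:=\beta/(1+c_0/2)$ is attained. Take a power of two $B\asymp n^b$, and put
$$R=\lfloor n^{1-\beta}\rfloor,\qquad w=\lceil2n/B\rceil.$$
Then $R/w=O(n^{-c_0b/2})$ and $wB^{-c_0}=o(R)$. Fix $r$ so that $(R/w)^r\le n^{-3}$ for large $n$.

Use $r$ columns of $w$ blocks, and let each variable choose one block in each column uniformly and independently. By a Chernoff bound, with probability tending to one no block is chosen more than $B$ times. The probability that some $R$ blocks contain all the slots of at least $R$ variables is at most
$$(rw)^R\,n^R\,n^{-3R}\le n^{-R}.$$
Fix an assignment with neither defect.

**Step 4: lowering the degree.** Suppose $h$ approximates $F'-F_0$ within $g/4$ and has degree at most $RB^{c_0}/2$.

Let $\mu_u$ be the law of an encoded block with message $u$, and put $\epsilon=B^{-c_0}$. By Lemma A.1(ii) and the Hahn–Banach theorem, there is a decomposition into signed measures
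$$\mu_u=\nu_u+e_u,\qquad\|e_u\|_1\le\epsilon,$$
where $\nu_u$ agrees with $\mu_0$ on all polynomials of degree at most $B^{c_0}$.

Condition on the slot values and expand the product over blocks. Let $I$ be the set of blocks using $e_u$. The terms with $|I|>R/2$ have total norm at most
$$\sum_{|I|>R/2}\epsilon^{|I|}(1+\epsilon)^{rw-|I|}\le2^{-R/2}(1+3\epsilon)^{rw}=2^{-R/2+o(R)}.$$
By (6), discarding them changes the integral of $h-h(0)$ by $o(1)$.

Integrate one monomial against a remaining term. The integral factorizes over blocks. It depends only on the messages in $I$ and in blocks where the monomial has degree above $B^{c_0}$. These are at most $R$ blocks in total.

Every proper subset of a variable's slots is uniform. After averaging over the slot values, the integral therefore depends only on variables all of whose slots lie in those blocks. By Step 3 there are fewer than $R$ such variables.

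Thus $\mathbb E_ah(Y)$ is uniformly within $o(1)$ of a polynomial in $a$ of degree less than $R$. By (6), that polynomial approximates $F$ within $g$, a contradiction. Since $RB^{c_0}\asymp n^{1-b+c_0b/2}$ and $F'$ has size $n\,\mathrm{polylog}\,n$, the exponent $b$ is attained.

**Conclusion.** Finitely many iterations bring the exponent below any given $\beta>0$, so every $\beta\in(0,1)$ is attained. For a resulting network $F$ with error $g$, linear programming duality gives a signed measure of norm one that annihilates all polynomials of degree less than $n^{1-\beta}$ and integrates $F$ to at least $g$. It annihilates constants, so it is half the difference of two probability laws. These are the laws of $U^1$ and $U^0$. ∎

## C Proof of Theorem 3.1

Choose $\beta>0$ with $(1-\beta)(p/d+\delta)>p/d$. Take the network of Theorem 4.1 and put
$$D=m^{1-\beta},\quad\nu=\frac1{4(\log m)^A},\quad r=\lceil\nu^{-4}\rceil,\quad n=rm,\quad R=2\lceil n^{1/d}\rceil+1.$$
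Fix $m$ so large that
$$9\nu^2\le\alpha,\qquad\nu R^{-p}\ge D^{-p/d-\delta}.\tag{7}$$
From now on, constants may depend on this fixed network, but not on the recursion depth.

### C.1 Composing the network with itself

We first allow arbitrary real inputs. For each arc $e=(u_e,v_e)$, add a node $a_e$. Impose the *order constraints*
$$\varphi(u_e)\le\varphi(a_e),\qquad\varphi(v_e)\le\varphi(a_e),\qquad\varphi(t)\le\varphi(v)\le\varphi(s)\ \text{ for all nodes }v.$$
For $x\in\mathbb R^m$, let $\Phi(x)$ be the minimum of $\sum_ew_e(x)(\varphi(a_e)-\varphi(v_e))$ under these constraints, with $\varphi(s)=1$ and $\varphi(t)=0$. Then $\Phi=F$ on bits, and $\Phi$ is 1-Lipschitz in $\ell_1$.

Set $\Psi_0(y)=y$, $Y_0^b=b$, and $\gamma_0=1$. To draw $Y_j^b\in\{0,1\}^{n^j}$, take $r$ independent copies of $U^b$ and replace each bit $u$ by an independent copy of $Y_{j-1}^u$. Writing $y_{l,i}$ for these $n$ substrings, define
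$$\Psi_j(y)=\gamma_{j-1}\sum_{l=1}^r\Phi\Big(\big(\Psi_{j-1}(y_{l,i})/\gamma_{j-1}\big)_{i\le m}\Big)-b_j.\tag{8}$$
The constant $b_j$ makes $\mathbb E\Psi_j(Y_j^0)=0$, and $\gamma_j:=\mathbb E\Psi_j(Y_j^1)$.

**Lemma C.1.** *The strings $Y_j^0,Y_j^1$ are $D^j$-indistinguishable, and*
$$|\Psi_j|\le n^j,\qquad|b_j|\le Cn^j,\qquad\gamma_j\ge(2\nu n)^j,\qquad\operatorname{Var}\Psi_j(Y_j^b)\le\nu^2\gamma_j^2.$$

*Proof.* We use induction on $j$. Among fewer than $D^j$ coordinates, fewer than $D$ substrings contain at least $D^{j-1}$ coordinates. The observed part of any other substring has a law independent of its parent bit. Indistinguishability therefore follows from that of $U^0,U^1$.

By (8), flipping one bit changes $\Psi_j$ by at most one. The centering then gives $|\Psi_j|\le n^j$. The bound on $b_j$ follows from $|\Phi(x)|\le|\Phi(0)|+\|x\|_1$.

In one summand of (8), the argument $X$ satisfies $\|X_i-U_i^b\|_{L^2}\le\nu$. Hence $\|\Phi(X)-F(U^b)\|_{L^2}\le\nu m$. The means of $\Phi(X)$ for $b=1$ and $b=0$ differ by at least $4\nu m-2\nu m$, which gives $\gamma_j\ge2\nu n\gamma_{j-1}$.

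The standard deviation of $\Phi(X)$ is at most $2m$, and the summands are independent. The standard deviation of $\Psi_j$ is thus at most
$$2m\sqrt r\,\gamma_{j-1}\le\gamma_j/(\nu\sqrt r)\le\nu\gamma_j.\qquad∎$$

### C.2 Realization as a transport cost

**Lemma C.2.** *For every $J\ge1$, there are distributions $Q$ and $P_y$, $y\in\{0,1\}^{n^J}$, on a finite subset of $[0,1]^d$ such that*
$$W_p^p(P_y,Q)=A_J-\lambda_J\Psi_J(y),\qquad\lambda_J\ge\frac{cR^{-pJ}}{Jn^J},$$
*where $A_J$ and $\lambda_J$ do not depend on $y$. Moreover, $P_y$ is a mixture of point masses with fixed weights, and each location depends on at most one bit.*

*Proof.* **Step 1: drawing one level.** Glue $r$ copies of the order constraints at $s$ and $t$. Add *ports* $s_0,t_0$, constrained to have the potentials of $s,t$. For the $i$th of the $n$ literal arcs $e$, add ports $s_i,t_i$, constrained to have the potentials of $a_e,v_e$. An equality counts as two inequalities on one edge. Each port then has one neighbor in the constraint graph.

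Inside the open unit cube, place $n$ disjoint closed child cubes of side $1/R$. Put $s_0,t_0$ at two points in the relative interior of the top face. Put $s_i,t_i$ at the corresponding points of child $i$. Let $\Omega$ be the open unit cube with the children removed.

The set $\Omega$ is open and connected, and $d\ge3$. We can therefore draw the constraint graph with polygonal edges that meet only at common endpoints, lie in $\Omega$ except at ports, and meet the faces perpendicularly at ports.

Cut each straight segment into two end pieces of a common small length $\epsilon$, and middle pieces of much smaller length. Regard all cut points and corners as nodes. Replace each constraint by the equivalent chain of constraints along its edge. We call the result the *pattern*.

For each piece, consider the closed ball having that piece as a diameter. It contains no pattern node except its endpoints, and it lies in $\Omega$ except at an endpoint that is a port. To see this for an end piece at $u$, note that its ball lies in $\bar B(u,\epsilon)$ and touches the boundary sphere only at the other endpoint. All nodes other than $u$ are at distance at least $\epsilon$ from $u$. At a port, the ball is tangent to the face. A middle piece is separated from all other segments and from the boundary of $\Omega$, so it suffices to make it short.

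**Step 2: nesting.** Let the unit cube have level $J$. Repeat the pattern in each child down to level 1. The $n^J$ cubes at level 0 have only their two ports and correspond to the bits of $y$.

Every node other than the endpoints of a piece is at distance at least $cR^{-J}$ from its ball. For the patterns of the same cube, its parent, and its children, this follows from Step 1, since there are finitely many configurations up to scaling. Every remaining node lies in a grandchild, in a sibling, or outside the interior of the parent. These sets are at a fixed positive relative distance from the ball. Since every node is an endpoint of a piece, distinct nodes are also at least $cR^{-J}$ apart.

Write $s_*,t_*$ for the ports of the unit cube. All other nodes are a fixed distance below its top face. From a point high enough above the midpoint of $s_*,t_*$, these two are therefore the nearest nodes by a fixed margin. Put $\varrho=c'R^{-pJ}$ with $c'$ small. A slight displacement gives a point $x_*$ that retains a fixed margin and satisfies
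$$\|x_*-s_*\|^p-\|x_*-t_*\|^p=\varrho.$$

**Step 3: replacing constraints by penalties.** For a cube at level $j\ge1$, define the linear form
$$\mathcal L(\varphi)=\gamma_{j-1}\sum_{e\text{ constant}}w_e\big(\varphi(a_e)-\varphi(v_e)\big)-b_j\big(\varphi(s_0)-\varphi(t_0)\big),$$
where the sum covers all $r$ copies. It does not depend on $y$. Let $\psi$ be the value of $\Psi_j$ on the bits in this cube, and let $\psi_i$ be the value of $\Psi_{j-1}$ in child $i$. By (8), homogeneity, and invariance under adding constants,
$$\mathcal R(\varphi):=\mathcal L(\varphi)+\sum_{i=1}^n\psi_i\big(\varphi(s_i)-\varphi(t_i)\big)-\psi\big(\varphi(s_0)-\varphi(t_0)\big)$$
is nonnegative whenever the constraints of the pattern hold. For any port values $\varphi(t_0)\le\varphi(s_0)$, some feasible extension makes it zero. That extension stays between the port values and has $\varphi(t_i)\le\varphi(s_i)$ for every $i$.

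Let $\mathrm{viol}(\varphi)$ be the sum of $(\varphi(u)-\varphi(v))_+$ over the constraints $\varphi(u)\le\varphi(v)$ of the pattern. Replace each $\varphi(v)$ by the maximum of $\varphi$ over $v$ and all nodes below it in the order. This gives a feasible potential and changes each value by at most $\mathrm{viol}(\varphi)$.

By Lemma C.1, the coefficients of $\mathcal R$ have absolute sum at most $M_j:=Cn^j$, for all $y$. Therefore $\mathcal R+M_j\,\mathrm{viol}\ge0$ for every real potential. Define
$$\mathcal E_y(\varphi)=\sum_{\substack{\text{cubes of}\\\text{level }j\ge1}}\big(\mathcal L+M_j\,\mathrm{viol}\big)(\varphi)+\sum_{\substack{\text{cubes }i\text{ of}\\\text{level }0}}y_i\big(\varphi(s_i)-\varphi(t_i)\big)+n^J\big|\varphi(s_*)-\varphi(t_*)-\varrho\big|.$$
Summing the inequalities over all cubes cancels the intermediate port terms. With $u=\varphi(s_*)-\varphi(t_*)$, this gives
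$$\mathcal E_y(\varphi)\ge\Psi_J(y)\,u+n^J|u-\varrho|\ge\varrho\,\Psi_J(y).\tag{9}$$
Equality holds for a potential with values in $[0,\varrho]$: set $\varphi(t_*)=0$ and $\varphi(s_*)=\varrho$, and extend from the top level downward.

**Step 4: placing the masses.** Define measures $\tilde P_y$ and $\tilde Q$ by adding the following masses.

- For each constraint $\varphi(u)\le\varphi(v)$ at level $j$, give $\tilde P_y$ mass $M_j$ at the midpoint of its piece, and give $\tilde Q$ mass $M_j$ at $v$.
- Write the sum of all forms $\mathcal L$ as $\sum_ul_u\varphi(u)$, where $\sum_ul_u=0$. At node $u$, give $\tilde P_y$ mass $(l_u)_+$ and $\tilde Q$ mass $(-l_u)_+$.
- In level-0 cube $i$, give $\tilde P_y$ a unit mass at $s_i$ if $y_i=1$ and at $t_i$ otherwise. Give $\tilde Q$ a unit mass at $t_i$.
- Give $\tilde P_y$ mass $2n^J$ at $x_*$, and give $\tilde Q$ mass $n^J$ at each of $s_*,t_*$.

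The total masses are equal and independent of $y$. They are at most $CJn^J$, because level $j$ has $n^{J-j}$ cubes.

By Kantorovich duality, the transport cost is the maximum over potentials on the nodes of
$$\sum_u\tilde Q(u)\varphi(u)+\sum_x\tilde P_y(x)\min_u\big\{\|x-u\|^p-\varphi(u)\big\}.\tag{10}$$
Restrict the inner minimum to the two endpoints when $x$ is a midpoint, to $x$ itself when it is a node, and to $s_*,t_*$ when $x=x_*$. This can only increase (10). It turns (10) into $\tilde A_J-\mathcal E_y(\varphi)$, where $\tilde A_J$ is independent of $y$ and $\varphi$.

For $[0,\varrho]$-valued potentials, the restriction changes nothing. Indeed, by Step 2, if $c'$ is small enough, every excluded node is farther by at least $\varrho$ in $p$th-power distance. By (9) and its equality case, the transport cost is exactly $\tilde A_J-\varrho\Psi_J(y)$.

Finally, normalize the masses and rescale the bounded configuration into $[0,1]^d$. ∎

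### C.3 Completing the proof

Let $J$ be the least integer with $D^J>S$, and put $P^-=P_{Y_J^1}$ and $P^+=P_{Y_J^0}$. Every probability under $P_y^{\otimes S}$ is a polynomial of degree at most $S$ in $y$. Lemma C.1 therefore gives (1).

The two expected costs differ by $\lambda_J\gamma_J$. By Chebyshev's inequality and (7), each cost is within $\lambda_J\gamma_J/3$ of its mean with probability at least $1-\alpha$. Using $J\le2^J$, (7), and $D^J\le DS$,
$$\lambda_J\gamma_J\ge\frac cJ\,(2\nu R^{-p})^J\ge c\,D^{-J(p/d+\delta)}\ge c\,(DS)^{-p/d-\delta}.$$
Since $D$ is fixed, the theorem follows with $\rho_0=A_J-2\lambda_J\gamma_J/3$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Theorem 3.2

Apply Theorem 3.1 with $\alpha/3$, and take the constant predictor $Q$. Let the features be uniform, and divide $[0,1]$ into $T$ equal intervals. Define two random data laws by assigning to the intervals independent copies of $P^-$, or of $P^+$, as conditional distributions.

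For large $T$, the $N+1$ features fall in different intervals with probability at least $1-\alpha/3$. On that event, (1) shows that the observations have the same distribution in the two experiments.

In the plus experiment, $e(x^{\rm test})\ge\rho_0+\Gamma$ with probability at least $1-\alpha/3$. Validity holds for every realized data law, so $\hat\rho\ge\rho_0+\Gamma$ with probability at least $1-\tau-\alpha/3$. In the minus experiment, the same event therefore has probability at least $1-\tau-2\alpha/3$.

For large $T$, the law of large numbers gives $\rho_\star(\alpha)\le\rho_0$ in the minus experiment with probability at least $1-\alpha/3$. Hence $\hat\rho\ge\rho_\star(\alpha)+\Gamma$ with probability at least $1-\tau-\alpha$, averaged over the random data law. Some realization achieves this bound. ∎

### D.2 Proof of Proposition 3.1

For $p\in\{1,2\}$, $d>2p$, and distributions on $[0,1]^d$, independent empirical measures of $S$ samples satisfy
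$$\mathbb E\big|W_p^p(\hat P,\hat Q)-W_p^p(P,Q)\big|\le C_dS^{-p/d}.$$
For $p=1$ this follows from Fournier & Guillin (2015, Theorem 1) and the triangle inequality. For $p=2$ it is due to Chizat et al. (2020).

Each Sinkhorn score $s_i$ is within $\epsilon\log S\le S^{-p/d}$ of the empirical cost (Anonymous, 2026, equations (26) and (36)). The radius is
$$\rho_\theta=s_{(k)}+\epsilon\log S+O(S^{-1/2}),\qquad k=\lceil(N+1)(1-\alpha-\eta)\rceil.$$

By Markov's inequality, each score is at most $\rho_\star(\alpha)+(2C_d/\eta+1)S^{-p/d}$ with probability at least $1-\alpha-\eta/2$. The scores are independent. By Hoeffding's inequality, at least $k$ of them obey this bound with probability at least $1-Ce^{-N/C}$. Since $S^{-1/2}\le S^{-p/d}$, the claim follows. ∎

### D.3 Proof of Corollary 3.2

For (a), the formula for $\mathcal V$ gives $\mathcal V(x,\rho')\ge\mathcal V(x,\rho)+L_0(\rho'-\rho)$ whenever $\rho'\ge\rho$. Apply Theorem 3.2.

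For (b), identity (1) gives an estimator the same mean under the two mixtures, while the mean costs differ by at least $\Gamma$. Its absolute bias is thus at least $\Gamma/2$ at some $P$.

For (c), Lemma C.2 provides a preparation unitary for $P_y$ that uses two queries to $y$. It prepares the index of a point mass, reads the relevant bit, writes the location, and erases the bit. An algorithm making $T$ bit queries has output probabilities that are polynomials of degree at most $2T$ (Beals et al., 2001). An algorithm making at most $S/4$ preparation calls therefore has the same output law under $P^-$ and $P^+$.

Take $\alpha=1/10$ in Theorem 3.1. If $2\varepsilon<\Gamma$, an accurate output exceeds $\rho_0+\Gamma/2$ with probability at least $3/5$ under $P^+$ and at most $2/5$ under $P^-$, a contradiction. Choosing the largest $S$ with $2\varepsilon<\Gamma$, and applying Theorem 3.1 with a sufficiently small exponent loss, proves the bound. ∎
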